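# A Short Proof of the Laminar Structure of Submodular and Posi-modular Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be an intersecting submodular and posi-modular set function on a set $V$ of $n\ge 2$ elements. Nagamochi and Ibaraki showed that, for nonpositive vectors $y$, the inequalities $y(X)\le f(X)$, $\emptyset\ne X\subsetneq V$, all follow from those in a laminar family, which their algorithm LAMINAR finds with $O(n^3)$ function value oracle calls. We give a short self-contained proof, including the oracle bound and their criterion for the existence of a nonpositive base. The proof consists of one lemma on greedy deletion, adapted from Iwata and Konno, and one loop invariant. It needs no symmetric extension of $f$ and no theorem on pendant pairs, flat pairs or extreme sets.

## 1 Introduction

Throughout, $V$ is a set of $n\ge2$ elements, and we write $v$ for $\{v\}$. Two sets $X$ and $Y$ *intersect* if none of $X\cap Y$, $X-Y$ and $Y-X$ is empty. A family with no two intersecting members is *laminar*. A function $f:2^V\to\Re$ is *intersecting submodular and posi-modular* if all intersecting $X,Y\subseteq V$ satisfy

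$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y), \tag{1}$$

$$f(X)+f(Y)\ge f(X-Y)+f(Y-X). \tag{2}$$

Since (1) is an equality for nested sets, it holds whenever $X\cap Y\neq\emptyset$.

Write $\Re^V_-$ for the set of nonpositive vectors and $y(X)$ for $\sum_{i\in X}y(i)$. For a family $\mathcal X\subseteq 2^V$, put

$$P_-(f;\mathcal X)=\{y\in\Re^V_-\mid y(X)\le f(X)\text{ for all }X\in\mathcal X\},$$

$$P_-(f)=P_-(f;2^V-\{\emptyset,V\}),\qquad B_-(f)=\{y\in P_-(f)\mid y(V)=f(V)\}.$$

These polyhedra arise in edge-connectivity augmentation, where $f$ is a cut function minus a constant. Nagamochi and Ibaraki [7, Theorem 1] proved that the laminar family $\mathcal X$ output by their algorithm LAMINAR satisfies $P_-(f)=P_-(f;\mathcal X)$. They also showed how to read off from $\mathcal X$ whether $B_-(f)$ is empty. The algorithm makes $O(n^3)$ oracle calls.

Their proof rests on a lemma from [6] that supplies pendant pairs. That lemma is obtained by adjoining a new element, checking that the symmetric extension of $f$ is crossing submodular, and applying a crossing version of Queyranne's theorem [8]; see [2, Section 4]. The proof then shows, for each given vector, that the choices of the algorithm can be steered to produce an output dominating it.

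A second route uses *extreme sets*, the nonempty sets whose value is smaller than that of each nonempty proper subset. They form a laminar family by (2) (see [3]), and every nonempty set contains one of no greater value. This gives the bare existence of a laminar description at once, but it neither identifies the output of LAMINAR nor gives an algorithm. Nagamochi [5] finds the extreme sets with $O(n^3)$ calls by means of a theorem on flat pairs, again for symmetric crossing submodular functions.

The shortest ordering argument we know is due to Iwata and Konno [4]. They prove an inequality for minimum capacity orderings of fully submodular functions, and deduce both pair theorems in the symmetric case. Fox and Woodruff [1, Corollary 2.3] give a version with a prescribed first element. To obtain the theorem of [7] from these pair theorems, one still needs the symmetric extension, the passage to crossing submodularity, and the analysis of LAMINAR.

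In this paper, we replace these chains of results by two direct steps.

- We delete elements greedily in the given system. A single use of (2) then does the work of the symmetric extension. We prove only that sets separating the last two elements have nonnegative value, and the induction needs no auxiliary function and no case distinction.
- We observe that every run of the algorithm dominates all feasible vectors at once, block by block. This invariant replaces the steering argument and gives both parts of the theorem.

The contraction scheme is that of [7]. The deletion rule and the idea of the induction are those of [4, Lemma 1], read for the function $X\mapsto f(V-X)$. Looking at the first contraction that splits a set is standard (see [2]). Our contribution is the shorter proof, and no earlier result is used in it.

Section 2 contains the whole proof. Section 3 adds two by-products: the output is independent of all choices, and the pendant pair lemma follows from the same argument.

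## 2 Safe Pairs and Polyhedral Structure

A set *separates* two elements if it contains exactly one of them. We call two distinct elements a *safe pair* of a system $(U,g)$ if $g(X)\ge0$ for every $X\subseteq U$ that separates them.

**Lemma 1** *Let $g$ be intersecting submodular and posi-modular on $U$, where $|U|\ge2$, and let $g(x)\ge0$ for all $x\in U$. Starting from $S=U$, repeatedly delete from $S$ an element $v$ minimizing $g(S-v)$, until two elements remain. These two form a safe pair.*

**Proof:** Let $X$ separate the two remaining elements. Then every set $S$ in the process has two nonempty *sides*, $S\cap X$ and $S-X$. Call $x\in S$ *light in $S$* if

$$g(S-x)\le g(S\cap X)+g(S-X). \tag{3}$$

We show that each side of $S$ contains a light element, by undoing the deletions one at a time.

When $|S|=2$, both elements are light, because singletons have nonnegative values. Now let $v$ be the element deleted from a larger $S$, and let $A$ be the side of $S$ containing $v$. By induction, the other side contains an element $b$ that is light in $S-v$. The sets $A$ and $S-v-b$ have union $S-b$ and intersection $A-v\ne\emptyset$, so (1) gives

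$$g(S-b)-g(S-v-b)\le g(A)-g(A-v). \tag{4}$$

Thus putting $v$ back raises the left side of (3) for $b$ by no more than it raises the right side. Hence $b$ is light in $S$. So is $v$, since $g(S-v)\le g(S-b)$. This completes the induction.

In particular, some $x\in X$ is light in $U$. If $X=\{x\}$, then $g(X)\ge 0$ by assumption. Otherwise $X$ and $U-x$ intersect, and (2) and (3) give

$$g(x)+g(U-X)\le g(X)+g(U-x)\le 2g(X)+g(U-X).$$

Therefore $2g(X)\ge g(x)\ge0$. □

### 2.1 The Algorithm

The algorithm keeps a partition $\Pi$ of $V$ into *blocks*, a vector $z\in\Re^V_-$ and a family $\mathcal X$. We identify a set of blocks with its union, so that $(\Pi,f-z)$ is the system in which each block is contracted to one element.

To *tighten* a block $B$, test whether $z(B)>f(B)$. If so, add $B$ to $\mathcal X$ and decrease entries of $z$ in $B$, in any way, until $z(B)=f(B)$. If not, do nothing.

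**Algorithm SAFE-LAMINAR**

Input: An intersecting submodular and posi-modular function $f$ on $V$, with $n\ge 2$.
Output: A family $\mathcal X$.

```
1  Π := {{i} | i ∈ V};  z := 0;  𝒳 := ∅;
2  Tighten every block;
3  while |Π| > 2 do
4     Choose any safe pair C, D of (Π, f − z);
5     Replace C and D by the block C ∪ D;
6     Tighten C ∪ D
7  end
```

Blocks are only merged, so $\mathcal X$ is a laminar subfamily of $2^V-\{\emptyset,V\}$. At every visit to line 3,

$$z(B)\le f(B)\quad\text{for all }B\in\Pi. \tag{5}$$

The function $f-z$ satisfies (1) because $z$ is modular. It satisfies (2) because the slack there grows by $-2z(X\cap Y)\ge0$. Both properties pass to $(\Pi,f-z)$, since intersecting sets of blocks have intersecting unions. By (5), Lemma 1 therefore supplies the pair in line 4 with $O(n^2)$ oracle calls.

An ordered pair $(p,q)$ of distinct elements is *pendant* for $g$ if $g(X)\ge g(p)$ for every $X$ separating them. By (5), a pendant pair of $(\Pi,f-z)$ is safe. Algorithm LAMINAR of [7] is the special case in which line 4 always chooses a pendant pair. (Its listing also merges the last two blocks into $V$. We omit that step, as $V$ is excluded from $\mathcal X$ and from the definition of $P_-(f)$ in [7].)

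### 2.2 Polyhedral Structure of $P_-(f)$

**Theorem 1** *Let $f$ be intersecting submodular and posi-modular on $V$, where $n=|V|\ge2$. Let $\mathcal X$ be the laminar family output by any run of* SAFE-LAMINAR, *in particular by any run of* LAMINAR, *and let $\mathcal M$ be the set of its maximal members. Then:*

(i) $P_-(f)=P_-(f;\mathcal X)$.

(ii) *$B_-(f)\ne\emptyset$ if and only if $f(V)\le\sum_{Y\in\mathcal M}f(Y)$.*

*With Lemma 1 used in line 4, the algorithm makes $O(n^3)$ oracle calls.*

**Proof:** The oracle bound holds because there are $n-2$ iterations.

Fix any $y\in P_-(f;\mathcal X)$, where $\mathcal X$ is the final family. Throughout the run,

$$y(B)\le z(B)\quad\text{for all }B\in\Pi. \tag{6}$$

Indeed, this holds initially because $y\le0=z$. A merge adds two of these inequalities. If tightening $B$ changes $z$, then $B\in\mathcal X$, and the new value of $z(B)$ is $f(B)\ge y(B)$.

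(i) Let $\emptyset\ne X\subsetneq V$, and consider the last visit to line 3 at which $X$ is a union of blocks. Either $X$ is one of the two final blocks, or it separates the safe pair about to be merged. In both cases $z(X)\le f(X)$ at that moment. Summing (6) over the blocks in $X$ gives

$$y(X)\le z(X)\le f(X).$$

Hence $y\in P_-(f)$. The reverse inclusion is trivial.

(ii) Let $z$ be the final vector. Its entries never increased, so $z\in P_-(f;\mathcal X)=P_-(f)$. By (6), it maximizes $y(V)$ over $P_-(f)$. Lowering one of its entries gives every smaller total without leaving $P_-(f)$. So $B_-(f)\ne\emptyset$ exactly when $f(V)\le z(V)$.

The entries in a set $Y\in\mathcal M$ do not change after $Y$ is tightened, and the entries outside all these sets remain $0$. Thus $z(V)=\sum_{Y\in\mathcal M}f(Y)$. □

In [7], condition (ii) is written as $f'(V)\le\sum_{Y\in ch(V)}f'(Y)$. There $ch(V)$ consists of $\mathcal M$ and the singletons not covered by $\mathcal M$, and $f'$ agrees with $f$ except that $f'(i)=\min\{f(i),0\}$. The two conditions coincide, since $\{i\}\in\mathcal X$ exactly when $f(i)<0$.

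If the constraints for $\emptyset$ and $V$ are also imposed, as in the abstract of [7], one adds these two sets to $\mathcal X$, which stays laminar.

## 3 Uniqueness and Pendant Pairs

Neither result of this section is used above.

### 3.1 Uniqueness of the laminar family

The next theorem shows that safe pairs and pendant pairs lead to the same output.

**Theorem 2** *Under the assumptions of Theorem 1, every family $\mathcal Y\subseteq2^V-\{\emptyset,V\}$ with $P_-(f;\mathcal Y)=P_-(f)$ contains $\mathcal X$. Hence all runs output the same family.*

**Proof:** Let $B\in\mathcal X$, and take $z$ just before $B$ is tightened, so that $z(B)>f(B)$. A nonempty proper subset $X$ of $B$ is no longer a union of blocks. It therefore separated an earlier safe pair, and $z(X)\le f(X)$ has held since then.

Lower the entries outside $B$ until the constraints of all sets not contained in $B$ hold. The resulting vector violates only one inequality of $P_-(f)$, that of $B$. Hence $B\in\mathcal Y$. By Theorem 1(i), the outputs of any two runs therefore contain each other. □

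### 3.2 A relation to pendant pairs

A change in the deletion rule makes the proof of Lemma 1 yield a pendant pair with $O(|U|^2)$ calls. Thus LAMINAR in its original form also has a self-contained $O(n^3)$ implementation.

**Lemma 2** (cf. [6]) *Let $g$ be intersecting submodular and posi-modular on $U$, where $|U|\ge2$. Starting from $S=U$, repeatedly delete an element $v$ minimizing $g(S-v)-g(v)$, until two elements $p,q$ remain, named so that $g(p)\le g(q)$. Then $(p,q)$ is pendant.*

**Proof:** Let $X$ separate $p$ and $q$, and now call $x$ light in $S$ if

$$g(S-x)-g(x)+2g(p)\le g(S\cap X)+g(S-X).$$

Both $p$ and $q$ are light in $\{p,q\}$. As before, (4) keeps $b$ light when $v$ is put back, and then $v$ is light by its choice. So some $x\in X$ is light in $U$.

If $X=\{x\}$, then $x\in\{p,q\}$ and $g(X)\ge g(p)$. Otherwise (2) gives $g(U-x)-g(x)\ge g(U-X)-g(X)$, and lightness yields $2g(p)\le2g(X)$. □

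## 4 Conclusion

For an intersecting submodular and posi-modular function $f$, we derived the laminar description of $P_-(f)$, the criterion for $B_-(f)\neq\emptyset$ and the $O(n^3)$ oracle bound from one deletion lemma and the invariant (6). Submodularity is applied only in (4), and posi-modularity only in the last step of that lemma. The oracle bound is the same as in [7], and we do not address whether it can be lowered.
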